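# Analytical limits to the correction of sampling bias in measures of mutual information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panzeri and Treves calculated the leading $1/N$ term of the bias in the information measured from $N$ trials of regularized neuronal responses. We ask how small any estimator can make the worst-case bias if its standard deviation may not exceed $e^L/\sqrt N$. For independent trials, large $N$ and $\frac14\log N\le L\le\infty$, the answer is governed by an explicit scale $m$, which grows like $\sqrt{2NL}$ and saturates at $N$. With $S$ randomly drawn stimuli and $R$ response bins, the least bias is of order $SR/m^2$ whenever $SR\le m^2$. It is asymptotic to $\beta SR/m^2$, where $\beta$ is a constant of Ibragimov, when $S$, $R$ and $L/\log N$ diverge and $SR=o(m^2)$. For any regularization fixed in advance and independent of the stimulus, we construct an estimator whose bias at every distribution is $O(\chi/m^2)$, where $\chi$ is the effective number of cells in the Panzeri–Treves term. For such a regularization, a uniform bias $O(N^{-2})$ is achievable exactly when a weak form of this number is bounded.

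## 1. Introduction

An estimate of the information that neuronal responses carry about a set of stimuli is systematically in error when trials are few. Miller (1955) found the first term of this error for discrete responses. Panzeri and Treves (1996) found it for responses that have been binned, smoothed or passed through a fitted network, and proposed subtracting it. Their expansion holds at a fixed distribution. Its next term contains inverse powers of the bin probabilities, so it gives no guarantee that holds across distributions.

Here we replace the expansion by uniform upper bounds, and prove lower bounds that apply to every possible correction. Since bias can be reduced at the expense of variance, we treat the permitted variance as a parameter, ranging from a standard deviation of $N^{-1/4}$ to no restriction at all. For binning we obtain the order of the least bias throughout this range, as long as that bias is small. We obtain its exact leading constant for large tables once the permitted variance exceeds every power of $N$. For a general fixed regularization we identify the quantity that takes the place of the number of bins.

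## 2. Bias and variance of information estimates

A trial is a pair $z=(s,r)$, where $s$ is one of $S\ge2$ stimuli and the raw response $r$ lies in a measurable space. Except in section 4, the $N$ trials are independent draws from an arbitrary unknown distribution $P$.

A *regularization* is a known, jointly measurable probability density $K(y|r)$ with respect to a $\sigma$-finite measure $\mathrm dy$, which is counting measure when $y$ labels bins. It depends neither on $s$ nor on the data. The target $I(P)$ is the mutual information, in nats, between $s$ and $y\sim K(\cdot|r)$. Put
$$p(y|s)=\mathrm E[K(y|r)\,|\,s],\qquad q(y|s)=\mathrm E[K(y|r)^2\,|\,s],\qquad \chi(P)=\sum_{s:\,p(s)>0}\int\frac{q(y|s)}{p(y|s)}\,\mathrm dy, \tag{1}$$
with $0/0=0$. Let $\chi_0$ be the corresponding integral with the stimuli pooled. For binning, $\chi$ counts the cells of positive probability. When all stimuli occur, the leading bias of the plug-in estimate found by Panzeri and Treves is
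$$C_1=\frac{\chi-\chi_0-(S-1)}{2N}. \tag{2}$$

We study the least worst-case bias over all estimators $T$,
$$B=\inf\Big\{\sup_P|\mathrm E_PT-I(P)|\ :\ \sup_P\mathrm{Var}_PT\le e^{2L}/N\Big\}. \tag{3}$$
For $L=\infty$ we require only that $T$ be integrable.

Most work since (2) concerns the entropy of $R$ discrete symbols. A fixed number of bootstrap corrections leaves a worst-case bias of order $1/N$ per symbol (Jiao *et al* 2017). Paninski (2003) connected bias with polynomial approximation, and observed that a sum of single-symbol estimators can reach bias $O(R/N^2)$, with enormous variance. Following Valiant and Valiant (2011), Jiao *et al* (2015) and Wu and Yang (2016) showed that the minimax root mean square error is of order $R/(N\log N)+\log R/\sqrt N$ for $N\gtrsim R/\log R$. Hao and Orlitsky (2019) gave distribution-by-distribution guarantees of this kind. These results on mean error correspond to $L=O(\log N)$ in (3).

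For smoothed responses, Goldfeld *et al* (2020) bounded the plug-in entropy bias under Gaussian convolution by $(\chi_0-1)/N$. Han *et al* (2020) combined kernel smoothing with unbiased estimates of polynomials to estimate the entropy of smooth densities. Derumigny and Schmidt-Hieber (2023) study bias–variance lower bounds in other models. A threshold of $\sqrt R$, up to logarithms, related to the one in section 5, is known for the quantum query complexity of entropy (Bun *et al* 2020, Chen *et al* 2025).

Our lower bounds start from the method of two priors dual to a best polynomial approximation (Lepski *et al* 1999, Wu and Yang 2016). In its usual form the cell probabilities are drawn independently, and the event that they are badly normalized is discarded. That step fails for (3), because a rare event can dominate the mean of a very large estimator. We instead map independent variables onto a sphere, so that normalization is exact, and control the mean of the estimator by analytic continuation. The passage from polynomials to entire functions of exponential type goes back to Bernstein (see Ganzburg 2020). Here it is carried out uniformly in the dimension.

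To our knowledge, the lower bounds for $L\gg\log N$, the exact dependence on $L$, and the bounds for arbitrary regularizations are new.

## 3. The smallest average error

Let $\phi(x)=x\log x$, and let $\varepsilon_d$ be the error of its best uniform approximation on $[0,1]$ by polynomials of degree at most $d$. We use the theorem of Ibragimov (1946) that
$$\beta=\lim_{d\to\infty}d^2\varepsilon_d\quad\text{exists, with }0<\beta<\infty. \tag{4}$$
Numerically $\beta\approx0.23$ (see Jiao *et al* 2015). For $0\le\tau\le1$ let
$$J(\tau)=\tfrac12[\phi(1+\tau)+\phi(1-\tau)]=\sup_{\eta\ge0}(\tau\eta-\log\cosh\eta).$$
Define $m\in(0,N]$ by
$$NJ(m/N)=L_0,\qquad L_0=\min(L,\,N\log2). \tag{5}$$
The power series of $J$ shows that $J(\tau)/\tau^2$ increases from $1/2$ to $\log2$. Hence
$$NL_0/\log2\le m^2\le2NL_0. \tag{6}$$
Moreover $m^2\sim2NL$ if $L=o(N)$, and $m=N$ if $L\ge N\log2$.

Throughout, $c$, $C$ and $N_0$ are positive absolute constants, whose values may change between occurrences. Upper bounds are proved in appendix A and lower bounds in appendix B.

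### 3.1. Simple binning

Suppose that $y$ records which of $R\ge2$ non-empty bins contains $r$.

**Theorem 1.** (a) *If $N\ge N_0$ and $\frac14\log N\le L\le\infty$, then*
$$c\min\Big(1,\frac{SR}{m^2}\Big)\le B\le C\,\frac{SR}{m^2}.$$

(b) *If $N\to\infty$, $L/\log N\to\infty$ and $SR/m^2\to0$, then*
$$(\beta-o(1))\frac{(S-1)(R-1)}{m^2}\le B\le(\beta+o(1))\frac{SR+S+R}{m^2}. \tag{7}$$
*In particular, $B\sim\beta SR/m^2$ if also $S,R\to\infty$.*

The lower bound in (7) contains the same number of degrees of freedom as Miller's term $(S-1)(R-1)/2N$. For large tables under the conditions of (b), the least bias is asymptotic to $\beta SR/(2NL)$ while $L=o(N)$. It reaches $\beta SR/N^2$ when the standard deviation is allowed to be $2^N/\sqrt N$, and to leading order it then stops decreasing. At $L=\infty$ the upper bound is Paninski's construction. The lower bound shows that combining the counts of different cells, in whatever way, does not improve it.

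### 3.2. Arbitrary regularization

Draw $r$ from some distribution, draw $y$ from $K(\cdot|r)$, and put $\ell=K(y|r)/p(y)$, where $p$ is the density of $y$. Define
$$R_K(t)=\sup\,t\Pr(\ell\ge t),\qquad R_K=\sup_{t>0}R_K(t), \tag{8}$$
the first supremum being over the distribution of $r$. Since $\mathrm E\ell=\chi_0$, Markov's inequality gives
$$1\le R_K\le\sup_P\chi_0.$$
Thus $R_K$ is a weak form of the count appearing in (2). For binning, $R_K=R$.

**Theorem 2.** *Let $K$ be any regularization, $N\ge N_0$ and $\frac14\log N\le L\le\infty$.*

(a) *There is an explicit estimator $T$ with variance at most $e^{2L}/N$ such that, for every $P$,*
$$|\mathrm E_PT-I(P)|\le C\,\frac{\min\{\chi(P),\,SR_K\}}{m^2}. \tag{9}$$

(b) *For every $t\ge1$,*
$$B\ge c\,\frac{S\,(R_K(t)-C)}{m^2}-C\Big(\frac{St}{m^2}\Big)^2. \tag{10}$$

The bound (9) replaces the scale $\chi/N$ of (2) by $\chi/m^2$. It has no remainder term and needs no lower bound on any probability, and the estimator does not need to know $\chi$.

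Now fix $K$ and $S$, and let $N\to\infty$ with $L\ge\frac14\log N$. If $R_K$ exceeds an absolute constant, or is infinite, then (9) and (10) give
$$c\,SR_K\le\liminf m^2B\le\limsup m^2B\le C\,SR_K.$$
Taking $L=\infty$ here and in (9), we see that a bias $O(N^{-2})$ can be achieved uniformly in $P$ if and only if $R_K<\infty$.

### 3.3. Gaussian smoothing, with or without binning

Let $r$ range over $[0,A]$. Convolve it with a Gaussian of standard deviation $\sigma>0$, and then divide the line into bins of width $w$, where $w=0$ means no binning. Put $R_G=1+A/(\sigma+w)$.

**Corollary.** *If $N\ge N_0$, $\frac14\log N\le L\le\infty$ and $R_G$ exceeds an absolute constant, then*
$$c\min(1,SR_G/m^2)\le B\le C\,SR_G/m^2 .$$

When $SR_G\le m^2$, smoothing over a width $\sigma$ therefore has the same effect on the least bias as binning at that width, up to constants.

## 4. Equal and fixed numbers of trials

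Suppose instead that each stimulus has probability $1/S$ and is presented exactly $N_s$ times, with independent responses. Let $B_{\rm fix}$ be the least worst-case bias for $R\ge2$ bins, with no restriction on the variance.

**Theorem 3.** *If $N_s\to\infty$ and $R=o(N_s^2)$, then, uniformly in $S\ge2$,*
$$(\beta-o(1))\Big(1-\frac1S\Big)\frac{R-1}{N_s^2}\le B_{\rm fix}\le(2\beta+o(1))\frac{R}{N_s^2}.$$

With $N=SN_s$ randomly drawn stimuli and $L=\infty$, theorem 1 gives the order $R/(SN_s^2)$. The least biases of the two designs thus differ by a factor of order $S$, although their plug-in biases have very similar leading terms (Panzeri and Treves 1996).

## 5. How many bins can the data support?

Return to randomly drawn stimuli, and fix a tolerated bias $b$ smaller than the constant $c$ of theorem 1(a). Under the conditions of that statement, (6) shows that the largest admissible number of cells is, up to absolute factors,
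$$SR\asymp b\,N\min(N,L).$$
A standard deviation of $N^{-1/4}$ permits about $bN\log N$ cells, in agreement with the known minimax rate. Relaxing it to any fixed power of $N$ gains only a constant factor. To handle $bN^{1+\alpha}$ cells, with $0<\alpha<1$, the logarithm of the standard deviation must be at least of order $N^\alpha$. Beyond a constant multiple of $bN^2$ cells, no procedure keeps the bias below $b$.

## 6. Conclusions

The first-order term (2) has a uniform counterpart in which $1/N$ is replaced by $1/m^2$. For binning and Gaussian smoothing, and asymptotically for every fixed regularization with large enough $R_K$, no estimator improves the worst-case order. The estimators with large $L$ locate this limit and are too noisy for practical use.

When $S$ or $R$ stays bounded, (7) only brackets the leading constant. Stimulus-specific information and data-dependent regularizations are not treated here.

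## Appendix A. The estimators

### A.1. Unbiased estimates of polynomials

For a polynomial $f$ of degree at most $n$, let $f^{[n]}$ be the symmetric function on $[0,1]^n$ that is affine in each variable and satisfies $f^{[n]}(u,\dots,u)=f(u)$. Checking on monomials gives three facts:

- If $a_1,\dots,a_n$ are independent with mean $u$, then $\mathrm Ef^{[n]}(a)=f(u)$.
- We have $\partial f^{[n]}/\partial a_l=n^{-1}(f')^{[n-1]}(a_{-l})$, where $a_{-l}$ omits $a_l$.
- If $b_k$ is the value at a vertex with $k$ ones, then $f(u)=\sum_kb_k\binom nku^k(1-u)^{n-k}$.

Write $\|f\|$ for the supremum of $|f|$ on $[0,1]$.

**Lemma A.** *If $f$ has degree at most $d\le n$, then $|f^{[n]}|\le(n+1)e^{nJ(d/n)}\|f\|$. If $d\le n/2$, then also $|f^{[n]}|\le Ce^{2d^2/n}\|f\|$.*

*Proof.* It suffices to bound $b_k$ for $0<k<n$, since $b_0=f(0)$ and $b_n=f(1)$. Put
$$p=k/n,\qquad \zeta=1-p+pe^{i\psi},\qquad \omega_k=\binom nkp^k(1-p)^{n-k}.$$
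Extracting a Fourier coefficient gives
$$b_k\omega_k=\frac1{2\pi}\int_{-\pi}^{\pi}\zeta^nf(pe^{i\psi}/\zeta)\,e^{-ik\psi}\,\mathrm d\psi .$$
The point $x=pe^{i\psi}/\zeta$ satisfies $|x|+|1-x|=1/|\zeta|$. Write this number as $\cosh\eta$, with $\eta\ge0$. Bernstein's bound for a polynomial on an ellipse with foci $0$ and $1$ states that $|f(x)|\le e^{d\eta}\|f\|$.

The integrand is therefore at most $\|f\|e^{d\eta}\cosh^{-n}\eta\le\|f\|e^{nJ(d/n)}$ in modulus. Also $\omega_k\ge1/(n+1)$, because $k$ is the mode of the binomial law. This proves the first bound.

For the second, use only half of the power:
$$e^{d\eta}\cosh^{-n/2}\eta\le e^{(n/2)J(2d/n)}\le e^{2d^2/n}.$$
The remaining factor is $|\zeta|^{n/2}\le\exp[-np(1-p)\sin^2(\psi/2)]$. Its average over $\psi$ is at most $C[np(1-p)]^{-1/2}$, which is at most $C\omega_k$ by Stirling's formula. ∎

### A.2. The upper bounds in theorems 1(b) and 3

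Let $d=\lfloor m(1-4\log N/L_0)^{1/2}\rfloor$. Then $d/m\to1$, and $NJ(d/N)\le L_0-4\log N$ because $J(\tau)/\tau^2$ is increasing. Let $f$ be the best approximation of degree $d$ to $\phi$, so that $\|f\|\le1$. In
$$I=\sum_{s,i}\phi(p(s,i))-\sum_s\phi(p(s))-\sum_i\phi(p(i)),$$
replace each term by $f^{[N]}$ evaluated at the $N$ indicators of the corresponding event.

The bias is at most $(SR+S+R)\varepsilon_d$. Since $SR\le N^2$ eventually, lemma A bounds the estimator by $4N^3e^{L_0-4\log N}\le e^L/\sqrt N$ for large $N$. Now (4) gives the upper bound in (7).

For theorem 3, write $I=S^{-1}\sum_{s,i}\phi(p(i|s))-\sum_i\phi(p(i))$ and replace $\phi$ by its best approximation of degree $N_s$. This changes $I$ by at most $2R\varepsilon_{N_s}$. Every monomial of total degree at most $N_s$ in the $p(i|s)$ is the mean of a product of indicators from distinct trials. The resulting polynomial therefore has an unbiased estimator.

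### A.3. Proof of theorem 2(a)

This also gives the upper bound in theorem 1(a). We first estimate the information $\mathcal I$ between a trial $z$ and the output of an arbitrary known channel with density $k(y|z)$.

*Construction.* Let $d=\lfloor c_0m\rfloor$, where $c_0\le1/8$ is a small absolute constant. Define
$$g(\sin^2\vartheta)=\Big(\frac{\sin d\vartheta}{d\sin\vartheta}\Big)^4,\qquad G(u)=\int_0^{\min(u,1)}g,\qquad\gamma=\int_0^\infty\frac{\min(1,u)-G(u)}{u^2}\,\mathrm du .$$
The Jackson kernel $g$ is a polynomial of degree $2d-2$. It satisfies $g(0)=1$, and $0\le g(u)\le\min\{1,(d^2u)^{-2}\}$ on $[0,1]$. Hence $\gamma<\infty$ and $G(1)\le2/d^2$.

Regarding $G$ as a polynomial on $[0,1]$, put $V(a)=G^{[N]}(a)-N^{-1}\sum_la_l$. The estimator is
$$T_k=\gamma+\int\mathrm dy\int_0^\infty V(a_1,\dots,a_N)\,\frac{\mathrm dt}{t^2},\qquad a_l=\min\{1,\,t\,k(y|z_l)\}. \tag{A1}$$

*Variance.* We have $\partial V/\partial a_l=N^{-1}\{g^{[N-1]}(a_{-l})-1\}$, which vanishes at $a_{-l}=0$. Markov's polynomial inequality gives $\|g'\|\le8d^2$. Applying lemma A to $g$ and $g'$, we obtain
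$$\Big|\frac{\partial V}{\partial a_l}\Big|\le\frac{A_0}{N}\min(1,d^2\bar a_{-l}),\qquad A_0=Ce^{Cd^2/N},$$
where $\bar a_{-l}$ is the average of the other variables. Note that $\bar a_{-l}\le t\bar k(y)$, where the probability density $\bar k$ is the average of $k(\cdot|z_j)$ over $j\ne l$.

For $x,x'>0$,
$$\int_0^\infty\min(1,tx)\min(1,tx')\frac{\mathrm dt}{t^2}=\min(x,x')\Big(2+\Big|\log\frac{x'}x\Big|\Big)\le x\Big(2+\log\Big(1+\frac{x'}x\Big)\Big).$$
Take $x=k(y|z_l)$ and $x'=d^2\bar k(y)$, integrate over $y$, and apply Jensen's inequality. It follows that setting $a_l$ to zero changes the integrand of (A1) by at most
$$A_0\{2+\log(1+d^2)\}/N$$
in $L^1$ norm. This remains true if other variables have already been set to zero. Since $V(0)=0$, the integral in (A1) converges absolutely, with a bound independent of the data.

Replacing one trial changes $T_k$ by at most twice the displayed amount. The Efron–Stein inequality then gives $\mathrm{Var}\,T_k\le CA_0^2\log^2N/N$. By (6), $d^2/N\le2c_0^2L_0$, and we have $L_0\ge\frac14\log N$. For $c_0$ small and $N\ge N_0$, the standard deviation is therefore at most $e^{L}/(3\sqrt N)$.

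*Bias.* Fix $y$ and put
$$X=k(y|z),\qquad \mu=\mathrm EX,\qquad \mu_t=\mathrm E\min(1,tX).$$
Only $y$ with $0<\mu<\infty$ contribute. For $x\ge0$, direct integration gives
$$\phi(x)-\phi(\mu)-\phi'(\mu)(x-\mu)=\int_0^\infty\big[\min(1,t\mu)+t(x-\mu)1_{t\mu<1}-\min(1,tx)\big]\frac{\mathrm dt}{t^2},$$
and the integrand is non-negative. Averaging at $x=X$ and integrating over $y$ yields
$$\mathcal I=\int\mathrm dy\int_0^\infty[\min(1,t\mu)-\mu_t]\,\frac{\mathrm dt}{t^2}.$$
Now $\mathrm EV=G(\mu_t)-\mu_t$, and $\int_0^\infty[\min(1,t\mu)-G(t\mu)]t^{-2}\mathrm dt=\gamma\mu$. Therefore
$$\mathcal I-\mathrm ET_k=\int\mathrm dy\int_0^\infty[G(t\mu)-G(\mu_t)]\frac{\mathrm dt}{t^2}=\int\mathrm dy\int_0^1g(u)\int_{\{t:\ \mu_t<u<t\mu\}}\frac{\mathrm dt}{t^2}\,\mathrm du .$$

Let $\omega=\mathrm E[X1_{X>\mu/(2u)}]/\mu$. We claim that the innermost integral is at most $2\omega\mu/u$. It is always at most $\mu/u$, which settles the case $\omega\ge1/2$.

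If $\omega<1/2$, put $t_*=u/[\mu(1-\omega)]\le2u/\mu$. Values $X\le\mu/(2u)$ are not truncated at $t_*$, so $\mu_{t_*}\ge t_*\mu(1-\omega)=u$. The integral is thus at most $\mu/u-1/t_*=\omega\mu/u$, proving the claim.

With $\ell=k(y|z)/\mu(y)$ under the joint law of $(z,y)$, we have $\int\omega\mu\,\mathrm dy=\Pr(\ell>1/(2u))$. Hence
$$0\le\mathcal I-\mathrm ET_k\le2\int_0^1g(u)\Pr\Big(\ell>\frac1{2u}\Big)\frac{\mathrm du}u\le\frac{8\,w_k}{d^2},\qquad w_k=\sup_{t>0}t\Pr(\ell\ge t)\le\mathrm E\ell . \tag{A2}$$

*Combination.* Apply this construction to the three channels with outputs $s$, $y$ and $(s,y)$, where $y\sim K(\cdot|r)$. Set $T=T_1+T_2-T_3$, which satisfies the variance bound. Each channel has $w_k\le\min\{\chi,SR_K\}$:

- For output $s$, $\mathrm E\ell$ is the number of stimuli of positive probability, which is at most $\min(\chi,S)$.
- For output $y$, we have $w_k\le R_K$. Also $\mathrm E\ell=\chi_0\le\chi$, because $p(y)\ge p(s)p(y|s)$.
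- For output $(s,y)$, we have $\mathrm E\ell=\chi$. Applying (8) conditionally on $s$ gives $\Pr(\ell\ge t\,|\,s)\le R_K/(tp(s))$, so $w_k\le SR_K$.

If this minimum is finite, all three informations are finite by (A2), and $I=\mathcal I_1+\mathcal I_2-\mathcal I_3$. This proves (9). ∎

## Appendix B. The lower bounds

Fix $0<\delta\le1/6$. Constants with subscript $\delta$ depend only on $\delta$.

### B.1. Two distributions on the line

**Lemma B1.** *There are probability measures $\mu_\pm$ on $\mathbb R$, with finite sixth moments, whose difference $\mu=\mu_+-\mu_-$ has the following properties.*

(i) *If $Y\ge Y_\delta$, and $f$ is entire with $|f(\theta)|\le M(1+|\theta|^2)$ for $|\mathrm{Im}\,\theta|\le Y$, then*
$$\Big|\int f\,\mathrm d\mu\Big|\le C_\delta Me^{-2Y}.$$
*In particular, $\theta^2$ has the same mean $\bar\xi$ under both measures.*

(ii) *The function $\Gamma(a)=\int\phi(a+\theta^2)\,\mathrm d\mu$ is positive, decreasing and convex on $[0,\infty)$, and $\Gamma(0)\ge2\beta(1-\delta)$.*

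*Proof.* Let $k>3$ be a large integer, and put $\kappa=k-3$. By Chebyshev's alternation theorem, the error of the best approximation of degree $k$ to $\phi$ alternates between $\pm\varepsilon_k$ at points $0\le x_0<\dots<x_{k+1}\le1$.

Let $\Pi$ be the multiple of $\prod_j(x-x_j)$ that is negative for $x<0$ and for which the weights $w_j=1/\Pi'(x_j)$ satisfy $\sum|w_j|=1$. These weights alternate in sign and annihilate polynomials of degree at most $k$. Hence $|\sum w_j\phi(x_j)|=\varepsilon_k$.

Define
$$\Phi(\theta)=\frac{\sin2\theta}{\Pi(\sin^2\theta)}=\sum_jw_j\frac{\mathrm d}{\mathrm d\theta}\log(\sin^2\theta-x_j),\qquad W(\theta)=\Big(\frac{\sin\theta}\theta\Big)^8 .$$
The poles of $\Phi$ are real and simple. Let $\Lambda$ be the $\pi$-periodic measure whose mass at each pole is the residue there. Over one period, $\Lambda$ has total variation $2$, and its image under $\sin^2$ is $2\sum w_j\delta_{x_j}$.

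Put $\nu=W\Lambda$. Then $|\nu|$ has a finite sixth moment. Its mass is at most $2$, since
$$\sum_nW(\theta+n\pi)\le\sum_n\frac{\sin^2\theta}{(\theta+n\pi)^2}=1.$$

*Contour bound.* On $|\mathrm{Im}\,\theta|=Y\ge2$ we have $|\sin^2\theta-x_j|\ge\sinh^2Y-1\ge e^{2Y}/8$. Therefore $|W\Phi|\le C_ke^{-2\kappa Y}|\theta|^{-8}$ on these lines.

For $f$ obeying the growth condition in (i), apply the residue theorem to $fW\Phi$ on the strip. Close the contour along $\pi$-translates of a vertical segment that avoids the poles. The function $\Phi$ is bounded on these segments, so their contributions tend to zero. We obtain
$$\Big|\int f\,\mathrm d\nu\Big|\le C_kMe^{-2\kappa Y}. \tag{B1}$$
Letting $Y\to\infty$ shows that $\nu$ annihilates $1$ and $\theta^2$.

*Positivity.* Apply the same argument to $1/(\theta^2+\alpha^2)$, with $\alpha>0$, now including the poles at $\pm i\alpha$. This gives
$$\int\frac{\mathrm d\nu}{\theta^2+\alpha^2}=-\Big(\frac{\sinh\alpha}{\alpha}\Big)^8\frac{\sinh2\alpha}{\alpha\,\Pi(-\sinh^2\alpha)}>0 .$$
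Thus the continuous function $\Gamma_\nu(a)=\int\phi(a+\theta^2)\,\mathrm d\nu$ has positive second derivative for $a>0$. Subtracting the tangent to $\phi$ at $a$ gives
$$|\Gamma_\nu(a)|\le\frac1{2a}\int\theta^4\,\mathrm d|\nu|.$$
A strictly convex function that tends to zero at infinity is positive and decreasing.

*The value at zero.* Consider the even $\pi$-periodic function
$$F(\theta)=\sum_nW(\theta+n\pi)\,\phi((\theta+n\pi)^2)-\phi(\sin^2\theta),$$
which does not depend on $k$. On $|\theta|\le3\pi/4$, the terms with $n\ne0$ have a smooth sum. The rest equals
$$(\theta^2W-\sin^2\theta)\log\theta^2-\sin^2\theta\,\log(\sin^2\theta/\theta^2).$$
Since $\theta^2W-\sin^2\theta$ vanishes to fourth order at zero, $F$ is of class $C^3$.

By Jackson's theorem, $F$ is within $O(k^{-3})$ of a cosine polynomial of degree $k$ in $2\theta$. This is a polynomial of degree $k$ in $\sin^2\theta$, and $\Lambda$ annihilates it over a period. Hence $\Gamma_\nu(0)=2\sum w_j\phi(x_j)+O(k^{-3})$. Being positive, it equals $2\varepsilon_k+O(k^{-3})$.

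*Rescaling.* The positive and negative parts of $\nu$ have a common mass $\omega\in(0,1]$. Let $\mu_\pm$ be the images of $\nu_\pm/\omega$ under $\theta\mapsto\kappa\theta$. Then (B1) gives (i), with $Y_\delta=2\kappa$. Also $\Gamma(a)=\kappa^2\Gamma_\nu(a/\kappa^2)/\omega$. By (4), property (ii) holds once $k$ is large enough in terms of $\delta$. ∎

### B.2. Exactly normalized priors

Fix trial outcomes $z_1,\dots,z_D$, a finitely supported distribution $Q$, and a number $m_1>1$. For $v\in\mathbb R^D$ put
$$P_v=\frac{\sin^2\rho}{\rho^2}\sum_jv_j^2\,\delta_{z_j}+\cos^2\!\rho\;Q,\qquad\rho^2=\sum_jv_j^2 . \tag{B2}$$
This is a probability distribution for every $v$. Let $v_j=\theta_j/m_1$, where the $\theta_j$ are independent, either all with law $\mu_+$ or all with law $\mu_-$. Write $\Delta[F]$ for the mean of $F(v)$ in the first case minus its mean in the second.

**Lemma B2.** *Let $T$ be a function of $k$ independent trials, with $\mathrm E|T|\le M$ whenever their common law is a mixture of $Q$ and the $\delta_{z_j}$. If $m_1\eta\ge2Y_\delta$, then*
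$$|\Delta[\mathrm E_{P_v}T]|\le C_\delta DM\,e^{-m_1\eta}\cosh^k\eta .$$
*In particular, if $k<m_1$, then $\Delta[\mathrm E_{P_v}T]=0$ for every $T$.*

*Proof.* The weights in (B2) are the squared components of $\zeta(1)$, where
$$\zeta(t)=\big(\cos t\rho,\ v\sin(t\rho)/\rho\big).$$
This vector is entire in $v$. It solves $\zeta'=A(v)\zeta$ with $\zeta(0)=e_0$, where $A(v)=ve_0^{\mathsf T}-e_0v^{\mathsf T}$ and $v$ occupies coordinates $1,\dots,D$.

Take $v=a+iye_j$, with $a$ and $y$ real, and split $\zeta=\zeta_1+i\zeta_2$ into real and imaginary parts. The squared components of $\zeta$ sum to one, so $|\zeta_1|^2=1+|\zeta_2|^2$. Since $A(a)$ is antisymmetric and $A(e_j)$ has norm one,
$$\frac{\mathrm d}{\mathrm dt}|\zeta_2|^2=2y\,\zeta_2\cdot A(e_j)\zeta_1\le2|y|\,|\zeta_2|\sqrt{1+|\zeta_2|^2}.$$
Integrating from the last zero of $\zeta_2$ in $[0,1]$ gives $|\zeta_2(1)|\le\sinh|y|$. The moduli of the weights therefore sum to $1+2|\zeta_2(1)|^2\le\cosh2y$, whatever the dimension $D$.

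Now $\mathrm E_{P_v}T$ is a homogeneous polynomial of degree $k$ in the weights. Replace $T$ by $|T|$ and the weights by their moduli, and normalize. This bounds the analytic continuation by $M\cosh^k2y$.

Finally, change the law of the $\theta_j$ one at a time, applying lemma B1(i) with $Y=m_1\eta/2$ at each of the $D$ steps. For the last assertion, only finitely many outcomes occur, so $M$ can be taken finite, and we let $\eta\to\infty$. ∎

### B.3. The difference in information

From now until B.5, put
$$m_1^2=m^2(1+5\log N/L_0),\qquad h=m_1^{-2}.$$
For $L\ge\frac14\log N$ we have $m^2\le m_1^2\le21m^2$.

**Lemma B3.** *Let $N\ge N_\delta$, $L\ge\frac14\log N$ and $S\le N^2$, and suppose that $B<1$. For any responses $r_1,\dots,r_n$,*
$$2B\ge(S-1)h\,\{\mathcal G-2\beta(1+\delta)\}-C_\delta(Snh)^2, \tag{B3}$$
*where*
$$\mathcal G=\sum_j\int K(y|r_j)\,\Gamma\Big(\bar\xi\,\frac{\sum_{i\ne j}K(y|r_i)}{K(y|r_j)}\Big)\mathrm dy .$$

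*Proof.* Use (B2) with the $D=(S-1)n$ outcomes $(s,r_j)$, $s<S$, and with $Q=n^{-1}\sum_j\delta_{(S,r_j)}$.

*The estimator has almost the same mean under both priors.* Let $T$ satisfy the variance constraint and have worst-case bias $b<1$. If $m_1>N$, then $\Delta[\mathrm ET]=0$ by lemma B2.

Otherwise $m<N$, so $L=L_0$, and
$$NJ(m_1/N)\ge(m_1/m)^2L=L+5\log N.$$
Choose $\eta\ge0$ with $m_1\eta-N\log\cosh\eta\ge L+5\log N-1$. Then $m_1\eta\ge2Y_\delta$ for large $N$. Also $\mathrm E|T|\le e^L+\log S+1\le Ne^L$. Lemma B2 now gives $|\Delta[\mathrm ET]|\le C_\delta DN^{-4}\le C_\delta Dh^2$. In both cases,
$$\Delta[I(P_v)]\le2b+C_\delta Dh^2. \tag{B4}$$

*An expansion of the information.* Write
$$\xi_{sj}=\theta_{sj}^2,\qquad \rho^2=h\sum_{s,j}\xi_{sj},\qquad \lambda=\sin^2\!\rho/\rho^2,\qquad u=\sin^2\rho.$$
Put $\bar K=n^{-1}\sum_jK(\cdot|r_j)$ and $k_j=K(\cdot|r_j)/\bar K$. Then $\sum_jk_j=n$ where $\bar K>0$, and $\int k_j\bar K\,\mathrm dy=1$.

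Relative to $\bar K\mathrm dy$, the density of $(s,y)$ is $\lambda h\sum_j\xi_{sj}k_j$ for $s<S$, and $1-u$ for $s=S$. The density of $y$ is $\sum_jp_jk_j$, where $p_j=(1-u)/n+\lambda h\sum_s\xi_{sj}$. Define
$$U_s=n\int\phi\Big(\frac1n\sum_j\xi_{sj}k_j\Big)\bar K\,\mathrm dy.$$
Expanding the three entropies in $I$, in which the two terms $\phi(1-u)$ cancel, gives
$$I(P_v)=h\sum_{s<S}U_s+u\log(hn)-\sum_{s<S}\phi(p(s))+\mathcal E, \tag{B5}$$
$$\mathcal E=(\lambda-1)h\sum_{s<S}U_s+\rho^2\phi(\lambda)-\int\phi\Big(\sum_jp_jk_j\Big)\bar K\,\mathrm dy .$$

To bound $\mathcal E$, note that $|\phi(\lambda)|\le1-\lambda\le\rho^2$. The inequality $|\phi(x)|\le1+x^2$, together with Jensen's inequality for the weights $k_j/n$, gives $|U_s|\le\sum_j(1+\xi_{sj}^2)$. Similarly, $x-1\le\phi(x)\le x-1+(x-1)^2$ gives
$$0\le\int\phi\Big(\sum_jp_jk_j\Big)\bar K\,\mathrm dy\le n\sum_j\Big(p_j-\frac1n\Big)^2\le nh^2\sum_j\Big(\sum_s\xi_{sj}\Big)^2 .$$
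The $\xi_{sj}$ have finite third moments. Hence $\mathrm E|\mathcal E|\le C_\delta(Dh)^2$ under either prior.

*The main terms of (B5).* Since $u=1-p(S)$ is the mean of a one-trial statistic, $\Delta[u]=0$.

Put $d=\lceil m_1\rceil-1<m_1$. A polynomial of degree $d$ in $p(s)$ is the mean of a $d$-trial statistic, so $\Delta$ annihilates it. Therefore, for large $N$,
$$|\Delta[\phi(p(s))]|\le2\varepsilon_d\le2\beta(1+\delta)h.$$

To evaluate $\Delta[U_s]$, change the law of the $\xi_{sj}$ one at a time. Put $A_j=\sum_{i\ne j}\xi_{si}k_i$. Where $k_j>0$, the function $n\phi((A_j+\xi k_j)/n)$ differs from $k_j\phi(A_j/k_j+\xi)$ by an affine function of $\xi$. Where $k_j=0$, it is constant in $\xi$. The $j$th step thus contributes
$$\mathrm E\int k_j\,\Gamma(A_j/k_j)\,\bar K\,\mathrm dy.$$
Each $\xi_{si}$ has mean $\bar\xi$ under either law, so convexity of $\Gamma$ gives $\Delta[U_s]\ge\mathcal G$.

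Insert these estimates in (B5), compare with (B4), and let $b\downarrow B$. ∎

### B.4. The lower bounds of section 3

*Theorem 1(b).* Choose one response in each bin. Then $\mathcal G=R\,\Gamma(0)\ge2\beta(1-\delta)R$. Since $R+1\le3(R-1)$, lemma B3 gives
$$B\ge\min\{1,\ \beta(1-3\delta)(S-1)(R-1)h-C_\delta(SRh)^2\}. \tag{B6}$$
Under the hypotheses, $hm^2\to1$ and $SRh\to0$. Also $SR\le4(S-1)(R-1)$. Let $N\to\infty$ and then $\delta\to0$.

*Theorem 1(a).* Take $\delta=1/6$. Restricting to $S_0$ stimuli and $n$ bins, with $2\le S_0\le S$ and $2\le n\le R$, cannot increase $B$. For $x=S_0n/m^2\le1$, inequality (B6) therefore gives $B\ge\min(1,cx-Cx^2)$.

Choose the largest available $x$ not exceeding $\min\{1,c/(2C)\}$. Such a value exists for $N\ge N_0$. Reducing $S_0$ or $n$ by one changes $x$ by a factor of at most two, so the chosen $x$ is at least a constant multiple of $\min(1,SR/m^2)$.

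*Theorem 2(b).* With $c\le1\le C$, inequality (10) is trivial if $St>m^2$ or $B\ge1$, because $R_K(t)\le t$. Otherwise take $\delta=1/6$ and $n=\lceil t\rceil$. Average (B3) over independent $r_j$ drawn from any one distribution. Since $\Gamma$ is convex, decreasing and positive, and $n-1\le t$,
$$\mathrm E\mathcal G\ge n\,\mathrm E\,\Gamma\big(\bar\xi(n-1)/\ell\big)\ge\Gamma(\bar\xi)\,t\Pr(\ell\ge t).$$
Here $\Gamma(\bar\xi)$ is a positive absolute constant. Taking the supremum over the distribution proves (10).

*The corollary.* For the upper bound, use $R_K\le\sup_P\chi_0\le\int\sup_rK(y|r)\,\mathrm dy$. If $w=0$, this integral is $1+A/(\sigma\sqrt{2\pi})$. If $w>0$, the bins disjoint from $[0,A]$ contribute at most $1$ in total. There are at most $A/w+2$ other bins, each contributing at most $\min(1,w/\sigma)$. In both cases $R_K\le5R_G$, and (9) applies.

For the lower bound, let $2\le n\le R_G/3$, and let $r$ be uniform on $n$ points spaced $3(\sigma+w)$ apart. Decode $r$ as the point nearest to $y$, or to the centre of its bin. This succeeds whenever the Gaussian displacement is less than $3\sigma/2$ in modulus, hence with probability greater than $3/4$.

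The decoding regions are disjoint, so the probability of success together with $\ell<n/2$ is at most $1/2$; this is the argument of Verdú and Han (1994). Thus $\Pr(\ell\ge n/2)\ge1/4$, and $R_K(n/2)\ge n/8$.

For $n$ above an absolute constant and $2\le S_0\le S$, inequality (10) now gives $B\ge cx-Cx^2$ with $x=S_0n/m^2$. Choose $x$ as in the proof of theorem 1(a). ∎

### B.5. The lower bound in theorem 3

Now put $m_1=N_s+1$ and $h=m_1^{-2}$, and choose one response in each bin. For each $s<S$, independently, draw the response distribution from (B2), using the first $R-1$ bins as the outcomes and concentrating $Q$ in the last bin. Give stimulus $S$ the uniform distribution on the $R$ responses.

Change the prior for one stimulus at a time. At each step the estimator, averaged over the trials of the other stimuli, is a function of $N_s<m_1$ trials. By lemma B2, every estimator has the same mean under the two priors. Hence $2B_{\rm fix}\ge\Delta[I]$.

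Write $I=H(\bar p)-S^{-1}\sum_sH(p(\cdot|s))$, where $H$ is entropy and $\bar p$ is the pooled bin distribution. For $s<S$, with $\xi_j$, $\rho$, $\lambda$ and $u$ defined from its own vector $v$ as before,
$$-H(p(\cdot|s))=\lambda h\sum_j\phi(\xi_j)+u\log h+\rho^2\phi(\lambda)+\phi(1-u).$$
We have $0\le\phi(1-u)+u\le u^2$ and $\Delta[u]=0$. The moment bounds used in B.3 then give
$$\Delta[-H(p(\cdot|s))]\ge(R-1)h\,\Gamma(0)-C_\delta(Rh)^2 .$$

The mean $\mathrm E\bar p$ is the same under both priors, by lemma B2. Under either prior,
$$0\le H(\mathrm E\bar p)-\mathrm EH(\bar p)\le\sum_i\frac{\mathrm{Var}\,\bar p(i)}{\mathrm E\bar p(i)} .$$
For $i<R$, the variance is at most $C_\delta h^2/S$ and the mean is at least $1/(SR)$. For $i=R$, the variance is at most $C_\delta(Rh)^2$, and the mean is at least $1/4$ once $Rh$ is small. Thus $|\Delta[H(\bar p)]|\le C_\delta(Rh)^2$, and
$$B_{\rm fix}\ge\beta(1-\delta)(1-1/S)(R-1)h-C_\delta(Rh)^2 .$$
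Let $N_s\to\infty$ and then $\delta\to0$. ∎
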